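# What Does a Conservatism Level Measure? Joint Valuations in Ambiguous POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ambiguous partially observable Markov decision process (APOMDP) describes a physician by a conservatism level $\lambda$, the weight she puts in each period on the worst of $K\ge2$ models. We ask what this number implies about valuations when an observer knows $K$, but not the models, the state space or the finite horizon. For rewards normalized to $[0,1]$, we give linear inequalities that link the valuations of physicians who share a cloud of models, and we prove that there are no others. Any $L$ valuations that satisfy them are reproduced within $\epsilon$ by an APOMDP with $K$ models and $O(1+K^2\delta^{-2}\epsilon^{-2}\log 2L)$ periods. Here $\delta$ is the smallest margin by which the levels exceed certain thresholds, and the state space may be exponential in the horizon. This characterizes the continuous uniform limits of value functions jointly in the belief and in $\lambda$. It also determines what $\lambda$ measures when valuations of terminal rewards are observed up to arbitrarily small errors. For a single physician who chooses treatments, a level $\lambda>0$ is identified exactly up to the integer $\min\{K,\lfloor1/\lambda\rfloor\}$. Across physicians, conservatism is only an ordinal scale, symmetric about $1/2$, when $K=2$, and it is an absolute scale when $K\ge3$.

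*Key words:* ambiguous POMDP; conservatism level; cloud of models; α-maxmin preferences; identification

## 1. Introduction

Kidney recipients take tacrolimus to prevent rejection, and the same drug can cause diabetes. Boloori et al. (2018) study this trade-off with an APOMDP whose cloud has three models. In each period, the physician puts weight $\lambda$ on the worst model and $1-\lambda$ on the best. They solve the problem for $\lambda\in\{0,0.5,1\}$ and use the comparison to judge how much of clinical practice can be attributed to conservatism.

That comparison treats the cloud as known, but an observer rarely knows which models physicians have in mind. We therefore ask: *which valuations, made by physicians with given conservatism levels, can be explained by some common cloud of $K$ models?* Three issues stand in the way.

**Loss of Convexity.** POMDP value functions are convex in the belief. APOMDP value functions need not be, and Boloori et al. restore convexity by assuming a belief-independent worst-case (BIWC) model.

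**Compounding.** The weight $\lambda$ is applied in every period. A mild attitude applied many times may resemble a severe attitude applied once.

**Confounding.** A cautious valuation may reflect either a high $\lambda$ or an unfavorable cloud.

We answer the question for finite-horizon APOMDPs with normalized rewards and unrestricted finite state spaces. On the theory side, (1) we give a complete set of linear inequalities for joint valuations, with an explicit construction and horizon bound (Theorems 1 and 2). (2) We find what replaces convexity when there is no BIWC model. Its simplest instance is
$$V\big(pb_1+(1-p)b_2,\ \lambda_1+\lambda_2\big)\le pV(b_1,\lambda_1)+(1-p)V(b_2,\lambda_2),\qquad \lambda_1+\lambda_2\le1.$$
Beliefs are averaged, while conservatism levels are added. Inequalities of this type, with monotonicity, characterize the continuous uniform limits of value functions (Corollary 2).

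On the measurement side, (1) we give a finite test for whether one group of physicians can imitate another group's valuations of terminal rewards, using a different problem with the same number of models (Theorem 3). The worst-case imitation error is either zero or at least $1/(K(K-1))$. (2) For one physician who chooses treatments, the levels in $(0,1]$ collapse to $K$ classes (Corollary 3). (3) A common rescaling of all physicians' levels can go undetected with two models, but not with three (Corollary 4).

We review earlier work in §2 and set up the model in §3. The results are in §4, and §5 illustrates them for three models. We conclude in §6. Proofs are in Appendix A.

## 2. Related Studies

Our work touches four streams of research.

**Studies on the Shape of Value Functions.** Smallwood and Sondik (1973) show that POMDP value functions are piecewise-linear and convex (PLC). Saghafian (2018) introduces APOMDPs and proves the PLC property under a BIWC model. Nakao et al. (2021) prove convexity for a distributionally robust POMDP. These results give sufficient conditions for convexity. We give necessary and sufficient conditions for approximate representability, and they link different levels of $\lambda$.

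**Studies on α-Maxmin Preferences.** In one period, the weight and the set of priors are not jointly unique (see Hartmann 2021). Frick et al. (2022) obtain identification by enriching the observed data, and Beissner et al. (2020) develop the recursive model. Christensen (2019) proves an underidentification result for a different class of dynamic robust preferences.

The closest work is Chandrasekher et al. (2022). They introduce $k$-ambiguity aversion, a hierarchy of hedging conditions with which the thresholds $1/k$ are associated in one-period α-maxmin preferences. For a single physician, our hedging inequalities are essentially their conditions and the mirror images of these, and we do not claim them as new. To our knowledge, the new parts are the inequalities across levels and the proof that recursion generates everything they permit.

**Studies on Random-Turn Games.** The APOMDP recursion describes a game in which a coin decides whether an adversary or an ally picks the model (Peres et al. 2007, 2010). We characterize the values that such games can take at several biases simultaneously. The classes in Corollary 3 are a real-valued analogue of the infinite chains in Post's (1941) classification of Boolean functions under composition.

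**Studies on Vector Payoffs.** Our construction steers a vector of promised values, as in Fudenberg et al. (1994). It does so with Blackwell's (1956) approachability method and an exponential potential (Cesa-Bianchi and Lugosi 2006). The step specific to our setting is Lemma 2.

## 3. The Ambiguous POMDP Setting

### 3.1. The Recursion

An APOMDP has finite sets of states, actions and observations, periods $n=1,\dots,N$, and a discount factor $\beta\in[0,1]$. Its cloud has $K\ge2$ models, not necessarily distinct. Under model $m$ and action $a$, the transition matrix is $P^a_m$, and $Q^{a,o}_m$ is the diagonal matrix of probabilities of observing $o$. The immediate and terminal reward vectors are $r_n(a)$ and $R_N$. A prime denotes transposition.

Write $D^{a,o}_m=(P^a_mQ^{a,o}_m)'$ and
$$\Gamma_\lambda(u)=\lambda\min_m u(m)+(1-\lambda)\max_m u(m),\qquad u\in\mathbb R^K.$$
For a nonnegative vector $b$ over states, let $V_N(b,\lambda)=b'R_N$ and $V_n(b,\lambda)=\max_aU_n(b,a,\lambda)$, where
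$$U_n(b,a,\lambda)=b'r_n(a)+\Gamma_\lambda\Big(\big(\beta\textstyle\sum_oV_{n+1}(D^{a,o}_mb,\lambda)\big)_{m=1}^K\Big).\tag{1}$$
The function $V_n$ is positively homogeneous in $b$. On beliefs, (1) is therefore the recursion (4)–(6) of Boloori et al. (2018), with Bayes' rule left unnormalized.

### 3.2. The Elements of the Observer's Problem

The observer varies a *scenario* $x$ and records the valuation $V(x,\lambda)$, which is the value in period 1. Let $\Delta_d$ be the probability simplex in $\mathbb R^d$. We consider two designs.

**Belief design:** The scenario $x\in\Delta_d$ is the initial belief over $d$ designated states. Rewards are nonnegative, and
$$\textstyle\sum_{n<N}\beta^{n-1}\max_{s,a}r_n(s,a)+\beta^{N-1}\max_sR_N(s)\le1.$$
We put $\Psi=[0,1]^d$.

**Reward design:** The initial belief is fixed, $\beta=1$, and immediate rewards are zero. Each state is labeled with one of $d$ outcomes, and the scenario $x\in[0,1]^d$ lists their terminal rewards. We put $\Psi=\Delta_d$.

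**Support function:** Let $h(z)=\max_{\psi\in\Psi}z'\psi$. This equals $\sum_i\max\{z_i,0\}$ in the belief design and $\max_iz_i$ in the reward design.

**Regime:** In the *choice regime*, the number of actions is arbitrary. In the *fixed regime*, there is one action, so the physician evaluates a prescribed treatment.

**Problem:** A *problem* is an APOMDP with $K$ models in the given design and regime. Its states, observations and horizon are unrestricted.

## 4. Structural Results

Fix a design, a regime and $K\ge2$.

**Inequalities Between Physicians.** The inequalities are indexed by the following weight vectors.

**Definition 1 (Admissible Weights).** Given levels $\lambda_1,\dots,\lambda_L\in[0,1]$ and $c\in\mathbb R^L$, the *load* of index $\ell$ is
$$\nu_\ell=\begin{cases}1-\lambda_\ell,&c_\ell>0,\\ \lambda_\ell,&c_\ell<0,\\0,&c_\ell=0.\end{cases}$$
The vector $c$ is *light* if every set of at most $K$ indices has total load at most 1. It is *admissible* if it is light and, in the choice regime, has at most one positive entry.

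**Lemma 1 (One-Period Inequality).** *If $c$ is light, then for all $u_1,\dots,u_L\in\mathbb R^K$,*
$$\sum_\ell c_\ell\Gamma_{\lambda_\ell}(u_\ell)\le\max_m\sum_\ell c_\ell u_\ell(m).$$

**Theorem 1 (Necessity).** *For every problem, all scenarios $x_\ell$ and levels $\lambda_\ell$, and every admissible $c$,*
$$\sum_\ell c_\ell V(x_\ell,\lambda_\ell)\le h\Big(\sum_\ell c_\ell x_\ell\Big).\tag{2}$$

Taking $c=(1,-1)$ with equal levels shows that $V$ is 1-Lipschitz in $x$. The norm is $\ell_1$ in the belief design and $\ell_\infty$ in the reward design. The next special case needs no normalization of rewards.

**Corollary 1 (Pooling Inequality).** *Suppose that every sum of at most $K-1$ of $\lambda_1,\dots,\lambda_p$ is at most $\lambda_0$, and every sum of at most $K$ of them is at most 1. Then in every APOMDP with $K$ models, for all $b_1,\dots,b_p\ge0$,*
$$V_n\Big(\sum_{i=1}^pb_i,\lambda_0\Big)\le\sum_{i=1}^pV_n(b_i,\lambda_i).\tag{3}$$

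Think of the $b_i$ as the weighted posteriors after a medical test. Then (3) says that the test cannot hurt, provided the informed physicians are sufficiently less conservative than the uninformed one.

**Completeness of the Inequalities.** We now show that a cloud of $K$ models imposes nothing beyond (2).

**Definition 2 (Consistent Records).** Records $(x_\ell,\lambda_\ell,f_\ell)_{\ell=1}^L$ with $f_\ell\in[0,1]$ are *consistent* if $c'f\le h(\sum_\ell c_\ell x_\ell)$ for every admissible $c$. Their *margin* $\delta$ is the minimum of 1 and all positive numbers of the form
$$\sum_{\ell\in I}\nu_\ell-1,\qquad |I|\le K,\quad \nu_\ell\in\{\lambda_\ell,1-\lambda_\ell\}.$$

The margin is positive. It is at least $1/q$ if all levels are multiples of $1/q$.

Write $g(\psi)=(x_\ell'\psi)_{\ell\le L}\in[0,1]^L$. A *model split* is a list $\xi^1,\dots,\xi^K\in\mathbb R^L$ with $\Gamma_{\lambda_\ell}(\xi^1_\ell,\dots,\xi^K_\ell)=0$ for every $\ell$. An *action split*, allowed only in the choice regime, is a pair with $\max\{\xi^1_\ell,\xi^2_\ell\}=0$ for every $\ell$. A split changes the values promised in the next period without changing any current valuation.

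**Lemma 2 (Splitting).** *Suppose the records are consistent. For every $c\in\mathbb R^L$, there are $\psi\in\Psi$ and a split whose members all satisfy*
$$\|\xi^j\|_\infty\le\frac{K+2}{\delta},\qquad c'\big(f-g(\psi)+\xi^j\big)\le0.$$

**Theorem 2 (Sufficiency).** *Suppose the records are consistent. For every integer $T\ge1$, there is a problem with $K$ models, at most two actions (one in the fixed regime) and horizon $N\le T+2$ such that*
$$\max_\ell|V(x_\ell,\lambda_\ell)-f_\ell|\le\frac{K+3}{\delta}\sqrt{\frac{2\ln(2L)}{T}}.$$
*Consequently, records can be reproduced with arbitrarily small error if and only if they are consistent.*

The horizon grows only logarithmically with the number of records, and the cloud does not grow at all. Applying the theorem on a grid gives the APOMDP counterpart of convexity.

**Corollary 2 (Shape of Value Functions).** *Consider the belief design and the choice regime. Let $f:\Delta_d\times[0,1]\to[0,1]$ be continuous, and extend it to $\mathbb R^d_+\times[0,1]$ by positive homogeneity in $b$. Then $f$ is a uniform limit of value functions of problems with $K$ models if and only if it is nondecreasing in each coordinate of $b$ and satisfies (3) under the conditions of Corollary 1.*

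**What the Conservatism Level Measures.** We now use the reward design, in which $V(\cdot,\lambda)$ represents a physician's preferences over terminal rewards. A *panel* is a vector $\boldsymbol\lambda\in[0,1]^q$ of levels of physicians who share a problem.

**Definition 3 (Imitation).** For panels $\boldsymbol\mu$ and $\boldsymbol\lambda$ of size $q$, let
$$E(\boldsymbol\mu,\boldsymbol\lambda)=\sup_{d,\,\mathcal P}\ \inf_{\tilde{\mathcal P}}\ \max_{i\le q}\ \sup_{x\in[0,1]^d}\big|\tilde V(x,\mu_i)-V(x,\lambda_i)\big|.$$
Here $\mathcal P$ and $\tilde{\mathcal P}$ are problems with $d$ outcomes and $K$ models in the same regime, with values $V$ and $\tilde V$. We say that $\boldsymbol\mu$ *imitates* $\boldsymbol\lambda$ if $E(\boldsymbol\mu,\boldsymbol\lambda)=0$.

A *pattern* is a list of at most $K$ pairs $(i,+)$ or $(i,-)$, with repetitions allowed. In the choice regime, it may contain at most one plus sign. Its *$\boldsymbol\lambda$-load* is the sum of $1-\lambda_i$ over its plus entries and $\lambda_i$ over its minus entries.

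**Theorem 3 (Imitation Criterion).** *If every pattern with $\boldsymbol\mu$-load at most 1 also has $\boldsymbol\lambda$-load at most 1, then $\boldsymbol\mu$ imitates $\boldsymbol\lambda$. Otherwise,*
$$E(\boldsymbol\mu,\boldsymbol\lambda)\ge\frac1{K(K-1)}.$$

The lower bound holds however close the two panels are. For $\lambda>0$, let $\kappa(\lambda)=\min\{K,\lfloor1/\lambda\rfloor\}$.

**Corollary 3 (One Physician).**

*(i) In the choice regime, for $\lambda,\mu\in(0,1]$, $\mu$ imitates $\lambda$ if and only if $\kappa(\mu)\le\kappa(\lambda)$. Mutual imitation divides $(0,1]$ into $K$ classes.*

*(ii) In the fixed regime, for $\lambda,\mu\in(0,1)$, $\mu$ imitates $\lambda$ if and only if $\kappa(\mu)\le\kappa(\lambda)$ and $\kappa(1-\mu)\le\kappa(1-\lambda)$. Mutual imitation divides $(0,1)$ into $2K-1$ classes.*

Comparisons between physicians reveal more. Call a bijection $\phi$ of $[0,1]$ *undetectable* if every finite panel and its image under $\phi$ imitate each other.

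**Corollary 4 (Scale of Conservatism).** *In either regime:*

*(i) If $K=2$, then $\phi$ is undetectable if and only if it is increasing and $\phi(1-\lambda)=1-\phi(\lambda)$ for all $\lambda$.*

*(ii) If $K\ge3$, only the identity is undetectable.*

With two models, valuations can reveal only how the numbers $\lambda_i$ and $1-\lambda_i$ are ordered. A third model gives meaning to the statement that one physician is as conservative as two others combined.

**Bounds Without a BIWC Model.** Pooling also has a computational form. For $\lambda\le1/K$, define $W_n(b,\lambda)$ by the recursion (1) with $\Gamma_\lambda$ replaced by
$$\tilde\Gamma_\lambda(u)=\lambda\sum_mu(m)+(1-K\lambda)\max_mu(m).$$
Let $J_n$ be the value function of the same APOMDP with all observations merged into one. This is the approximation (13) of Boloori et al. (2018), with its action optimized.

**Proposition 1 (Convex Bounds).** *For every APOMDP with $K$ models and every $\lambda\le1/K$, the function $W_n(\cdot,\lambda)$ is PLC, and*
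$$\max\big\{V_n(b,(K-1)\lambda),\ J_n(b,(K-1)\lambda)\big\}\le W_n(b,\lambda)\le V_n(b,\lambda).$$
*Conversely, suppose that in every APOMDP with $K$ models some convex function lies above $V_1(\cdot,\mu)$ and below $V_1(\cdot,\lambda)$. Then $\lambda\le1/K$ and $\mu\ge(K-1)\lambda$.*

## 5. Illustrations for a Cloud of Three Models

We take $K=3$, as in Boloori et al. (2018), and use the choice regime.

**Observation 1 (Three Kinds of Physician).** *In the reward design, the classes of positive levels are $(0,1/3]$, $(1/3,1/2]$ and $(1/2,1]$.*

A physician with $\lambda=0.51$ can imitate a pure maxmin physician. The levels $0.01$ and $1/3$ imitate each other. Yet the level $1/3$ imitates $0.34$ only with a worst-case error of at least $1/6$.

**Observation 2 (A Factor of Two).** *Suppose a physician with level $1/4$ values each of two known health states at 0. A colleague with level $1/2$ must then value their equal mixture at 0. If the colleague's level is $0.49$, the three valuations can be arbitrarily close to $0$, $0$ and $1/2$.*

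The first claim is (3). For the second, we check that the three records are consistent. The inequality is trivial unless the colleague's record has positive weight. In that case, negative weights on both other records give a load of $0.51+0.25+0.25>1$, which is not admissible. With at most one negative weight, the other health state alone contributes at least $c'f$ to $h$. Theorem 2 therefore applies.

**Observation 3 (Ignoring a Test).** *Without a BIWC model, $J_1(b,\lambda)$ can exceed $V_1(b,\lambda)$ by more than $0.38$ when $N=12$, $\lambda=1/2$ and rewards lie in $[0,1]$.*

Take one action and two equally likely patient types, with a test that reveals the type in period 1. In each of the next ten transitions, model 1 adds a mark to type 1, model 2 adds a mark to type 2, and model 3 adds none. The terminal reward is 1 if the patient's type has fewer than four marks, and 0 otherwise.

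In the random-turn game, the ally never adds a mark, and the adversary gets $Z\sim\mathrm{Bin}(10,1/2)$ turns. He needs four turns to eliminate one type and eight to eliminate both. Hence
$$V_1=\Pr(Z\le3)=\tfrac{176}{1024},\qquad J_1=1-\tfrac12\Pr(Z\ge4)-\tfrac12\Pr(Z\ge8)=\tfrac{572}{1024}.$$
The lower bound $J\le V$ of Boloori et al. thus depends on their BIWC assumption. For $\lambda\le1/3$, Proposition 1 removes the assumption at the price of doubling the level used in $J$.

## 6. Conclusion

When only the size of the cloud is known, the inequalities (2) are all that the APOMDP model says about approximate valuations. They identify one physician's positive conservatism level only up to finitely many classes. With three or more models, they nevertheless fix the scale of conservatism across physicians.

Our study has limitations. (1) The constructed problems can have exponentially many states, so prior knowledge of the state space or horizon may identify more. (2) The results concern arbitrarily accurate approximation, not exact representation. (3) We do not claim that the horizon bound is optimal. A natural next step is to determine how much identification improves when the number of states is bounded.

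## Appendix A. Proofs

**Proof of Lemma 1.** Discard indices with $c_\ell=0$, and put $z_\ell=c_\ell u_\ell$. For either sign of $c_\ell$,
$$c_\ell\Gamma_{\lambda_\ell}(u_\ell)=\nu_\ell\max_m z_\ell(m)+(1-\nu_\ell)\min_m z_\ell(m).\tag{4}$$
Adding a constant to $z_\ell$ changes both sides of the lemma equally, so assume $\min_mz_\ell(m)=0$.

Partition the indices into sets $I_1,\dots,I_K$ such that $z_\ell$ is maximized at $m$ for $\ell\in I_m$. Let $\bar\nu_m$ be the largest load in $I_m$, or 0 if $I_m$ is empty. Lightness gives $\sum_m\bar\nu_m\le1$. Since every $z_\ell$ is nonnegative,
$$\sum_m\sum_{\ell\in I_m}\nu_\ell z_\ell(m)\le\sum_m\bar\nu_m\sum_\ell z_\ell(m)\le\max_m\sum_\ell z_\ell(m).\qquad\square$$

**Proof of Theorem 1 and Corollary 1.** A *plan* $\pi$ starting in period $n<N$ consists of an action $a$, a model $m$, and a plan $\pi_o$ starting in period $n+1$ for each observation $o$. Its reward vector is
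$$\psi^\pi=r_n(a)+\beta\sum_oP^a_mQ^{a,o}_m\psi^{\pi_o}.$$
The empty plan in period $N$ has reward vector $R_N$. We attach the index $\ell$ to quantities computed with the rewards of scenario $x_\ell$.

We claim that for admissible $c$, every $n$ and all $b_1,\dots,b_L\ge0$, a single plan $\pi$ satisfies
$$\sum_\ell c_\ell V_n^\ell(b_\ell,\lambda_\ell)\le\sum_\ell c_\ell b_\ell'\psi^\pi_\ell.\tag{5}$$
For $n=N$, equality holds. For $n<N$ in the choice regime, let $a$ be optimal for the index with positive weight, or arbitrary if there is none. In the fixed regime, let $a$ be the only action. In both cases,
$$c_\ell V^\ell_n(b_\ell,\lambda_\ell)\le c_\ell U_n^\ell(b_\ell,a,\lambda_\ell)\quad\text{for all }\ell.$$
By Lemma 1, for some $m$ the sum of the right sides is at most
$$\sum_\ell c_\ell b_\ell'r_n(a)+\beta\sum_o\sum_\ell c_\ell V_{n+1}^\ell(D^{a,o}_mb_\ell,\lambda_\ell).$$
Applying the induction hypothesis separately for each $o$ proves (5).

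In either design, the expected reward of $\pi$ under scenario $x$ is $x'\psi$ for some $\psi\in\Psi$ that does not depend on $x$. In the belief design, $\psi$ is the restriction of $\psi^\pi$ to the designated states. In the reward design, it is the distribution of the final outcome. This gives (2).

For Corollary 1, use common rewards, $b_0=\sum_{i\ge1}b_i$ and $c=(1,-1,\dots,-1)$. The hypotheses say exactly that $c$ is light, and the right side of (5) is zero. $\square$

**Proof of Lemma 2.** Choose $\psi$ to maximize $c'g(\psi)$, and set $\gamma=c'(f-g(\psi))$. If $\gamma\le0$, use the zero model split. Assume $\gamma>0$. We need a split with $c'\xi^j\le-\gamma$ for all $j$.

*Step 1: $c$ is far from every admissible vector.* Let $\tilde c$ be admissible, and let $\tilde\psi$ maximize $\tilde c'g(\cdot)$. Consistency gives $\tilde c'(f-g(\tilde\psi))\le0$. Since $f$ and $g(\tilde\psi)$ lie in $[0,1]^L$,
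$$\gamma\le c'(f-g(\tilde\psi))\le(c-\tilde c)'(f-g(\tilde\psi))\le\|c-\tilde c\|_1.\tag{6}$$

Put $\rho=\gamma/(K+2)$, and call $M(A)=\sum_{\ell\in A}|c_\ell|$ the *mass* of a set $A$ of indices. To *cut* an ordered list with cap $k$, scan it and close a block whenever the current block reaches mass at least $\rho$. Stop when $k$ blocks are closed or the list ends.

The last index of a closed block is its *anchor*. A block without its anchor has mass below $\rho$. If fewer than $k$ blocks close, the remainder also has mass below $\rho$.

*Step 2: positive entries (choice regime only).* Cut the indices with $c_\ell>0$, in any order, with cap 2. If two blocks $A_1,A_2$ close, take $\xi^j=-(K+2)\mathbf 1_{A_j}$. The blocks are disjoint, so this is an action split. Also $c'\xi^j\le-(K+2)\rho=-\gamma$, and we are done.

Otherwise, discard every positive index except the anchor, if there is one. The discarded mass is below $2\rho$.

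*Step 3: loads.* Order the remaining indices with $c_\ell\ne0$ by nonincreasing load, and cut with cap $K$. Let the closed blocks be $A_1,\dots,A_k$, with anchor loads $\theta_1\ge\dots\ge\theta_k$.

Suppose $\sum_j\theta_j\le1$. Discard the non-anchor indices of these blocks and, if $k<K$, the remainder. This removes additional mass below $K\rho$. What survives consists of the anchors and, if $k=K$, later indices of load at most $\theta_K$. Setting all discarded entries to zero therefore gives an admissible $\tilde c$ with $\|c-\tilde c\|_1<(K+2)\rho=\gamma$. This contradicts (6).

Hence $\sum_j\theta_j>1$, and the definition of the margin gives $\sum_j\theta_j\ge1+\delta$.

*Step 4: the model split.* For $m=1,\dots,K$, set
$$\xi^m_\ell=\operatorname{sgn}(c_\ell)\,\frac{\gamma}{\delta M(A_j)}\,\big(\mathbf 1\{m=j\}-\nu_\ell\big)\quad\text{for }\ell\in A_j,$$
and set $\xi^m_\ell=0$ outside the blocks. As $m$ varies, the last factor has maximum $1-\nu_\ell$ and minimum $-\nu_\ell$. By (4), this is a model split.

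Since $M(A_j)\ge\rho$, every entry has absolute value at most $(K+2)/\delta$. Finally, $\nu_\ell\ge\theta_j$ on $A_j$, so
$$c'\xi^m\le\frac\gamma\delta\Big(1-\sum_j\theta_j\Big)\le-\gamma.\qquad\square$$

**Proof of Theorem 2.** Put $C=(K+3)/\delta$ and $\eta=C^{-1}\sqrt{2\ln(2L)/T}$.

*Step 1: a tree.* We build a tree of depth $T$ whose nodes $e$ carry vectors $v(e)\in\mathbb R^L$, with $v=0$ at the root. At a node of depth below $T$, apply Lemma 2 to $c_\ell=\sinh(\eta v_\ell(e))$, obtaining $\psi(e)$ and a split. Create one child for each member $\xi^j$, and give it the vector
$$v(e)+y^j,\qquad y^j=f-g(\psi(e))+\xi^j.$$
Then $\|y^j\|_\infty\le C$ and $c'y^j\le0$.

For real $v$ and $|y|\le C$, convexity gives
$$\cosh(\eta(v+y))\le\cosh(\eta v)\cosh(\eta C)+\frac yC\sinh(\eta v)\sinh(\eta C).$$
Summing over coordinates shows that $\sum_\ell\cosh(\eta v_\ell)$ grows by a factor of at most $\cosh(\eta C)\le \exp(\eta^2C^2/2)$ along each edge. At every leaf, therefore,
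$$\|v(e)\|_\infty\le\frac{\ln(2L)}\eta+\frac{T\eta C^2}2=C\sqrt{2T\ln(2L)}.\tag{7}$$

*Step 2: promised values.* Let $w(e)$ be $f$ plus $1/T$ times the sum of the split vectors on the path to $e$. Both $\Gamma_\lambda$ and $\max$ commute with translations and positive scalings. Hence, at a model split, $w_\ell(e)$ is $\Gamma_{\lambda_\ell}$ of the children's $w_\ell$. At an action split, it is their maximum.

For a leaf $e$, let $\bar\psi(e)\in\Psi$ be the average of $\psi(\cdot)$ over its $T$ proper ancestors. Then
$$w(e)-g(\bar\psi(e))=v(e)/T.$$
Now replace the leaf values $w_\ell(e)$ by $x_\ell'\bar\psi(e)$ and repeat the backward recursion. Both operations are nonexpansive in the supremum norm. By (7), the root value moves from $f_\ell$ by at most $C\sqrt{2\ln(2L)/T}$.

*Step 3: the APOMDP.* Take $\beta=1$ and zero immediate rewards. The current node is part of the state and is observed. At a model split, model $m$ moves to child $m$ under every action. At an action split, action $j$ moves to child $j$ under every model.

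In the belief design, the states are pairs $(i,e)$, where $i\in\{1,\dots,d\}$ is hidden and never changes. The designated states are $(i,\text{root})$. Leaves are absorbing, and $N=T+1$. The terminal reward is $\bar\psi_i(e)$ at leaves and 0 elsewhere.

In the reward design, the states are the nodes, labeled arbitrarily, together with $d$ absorbing outcome states. The process starts at the root, a leaf $e$ moves to outcome $i$ with probability $\bar\psi_i(e)$, and $N=T+2$.

In both cases, (1) is the backward recursion of Step 2 with leaf values $x_\ell'\bar\psi(e)$. This proves the bound. The final assertion follows from the bound and Theorem 1, because (2) is preserved under limits. $\square$

**Proof of Corollary 2.** Value functions satisfy (3). They are nondecreasing in $b$, by (5) with $c=(1,-1)$, equal levels and nonnegative rewards. Both properties pass to limits.

Conversely, suppose $f$ has these properties, and take finitely many records from it. Let $c$ be admissible. If $c$ has no positive entry, then $c'f\le0\le h(\sum_\ell c_\ell x_\ell)$. Otherwise, give its positive entry the index 0, and let $z$ be the coordinatewise positive part of $c_0x_0-\sum_{i\ne0}|c_i|x_i$.

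Use monotonicity, and then (3) with level 0 assigned to $z$. This gives
$$c_0f(x_0,\lambda_0)\le f\Big(z+\sum_{i\ne0}|c_i|x_i,\lambda_0\Big)\le f(z,0)+\sum_{i\ne0}|c_i|f(x_i,\lambda_i).$$
Since $f(z,0)\le\|z\|_1=h(\sum_\ell c_\ell x_\ell)$, the records are consistent.

By Theorem 2, $f$ can be matched arbitrarily well on the product of a finite net of $\Delta_d$ and the levels $0,1/q,\dots,1$. Every value function is 1-Lipschitz in $b$, and is nonincreasing in $\lambda$ by (3) with $p=1$. Its value at any point is thus bracketed, up to the mesh of the net, by its values at neighboring grid points. Uniform continuity of $f$ gives uniform convergence as the grid is refined. $\square$

**Proof of Theorem 3.** Suppose the condition on patterns holds. Fix a problem $\mathcal P$ and a finite net of $[0,1]^d$. Consider the records $(x,\mu_i,V(x,\lambda_i))$, for $x$ in the net and $i\le q$.

Let $c$ be admissible for these records. Any set of at most $K$ indices in its support defines a pattern of $\boldsymbol\mu$-load at most 1, and hence of $\boldsymbol\lambda$-load at most 1. So $c$ remains admissible when each $\mu_i$ is replaced by $\lambda_i$. Theorem 1, applied to $\mathcal P$, shows that the records are consistent. Theorem 2 and the Lipschitz property now give $E=0$.

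Suppose instead that a pattern $(i_\ell,s_\ell)_{\ell\le k}$, with $s_\ell=\pm1$, has $\boldsymbol\mu$-load at most 1 and $\boldsymbol\lambda$-load above 1. Then $2\le k\le K$. Take $d=k$, let $\mathbf e_\ell$ be the unit vectors, and set
$$t_\ell=\frac{1-s_\ell}2,\qquad x_\ell=t_\ell\mathbf 1+s_\ell\mathbf e_\ell,\qquad f_\ell=t_\ell+\frac{s_\ell}{k-1}.$$
With $z_\ell=s_\ell c_\ell$, the inequality $c'f\le h(\sum_\ell c_\ell x_\ell)$ reads
$$\sum_\ell z_\ell\le(k-1)\max_\ell z_\ell.$$
This holds whenever some $z_\ell\le0$. If all $z_\ell>0$, then $c$ has the signs of the pattern and is not light for the levels $\lambda_{i_\ell}$. The records $(x_\ell,\lambda_{i_\ell},f_\ell)$ are therefore consistent, and some problem $\mathcal P$ matches them within any given $\epsilon>0$.

On the other hand, $c=s$ is admissible for the levels $\mu_{i_\ell}$. For every $\tilde{\mathcal P}$, Theorem 1 gives
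$$\sum_\ell s_\ell\big(\tilde V(x_\ell,\mu_{i_\ell})-t_\ell\big)\le1,\qquad\text{whereas}\qquad\sum_\ell s_\ell(f_\ell-t_\ell)=\frac k{k-1}.$$
Some $|\tilde V(x_\ell,\mu_{i_\ell})-f_\ell|$ is thus at least $1/(k(k-1))$. Hence $E\ge1/(K(K-1))-\epsilon$ for every $\epsilon>0$. $\square$

**Proof of Corollary 3.** The pattern with one plus and one minus has load 1 at every level. Under the stated restrictions on $\mu$, every longer pattern with both signs has $\mu$-load above 1. Neither kind constrains $\lambda$.

A pattern of $p\le K$ minus signs has $\lambda$-load at most 1 exactly when $p\le\kappa(\lambda)$. In the choice regime, the only remaining nonempty pattern is a single plus, whose load never exceeds 1. In the fixed regime, $p$ plus signs have $\lambda$-load at most 1 exactly when $p\le\kappa(1-\lambda)$. Theorem 3 gives both criteria.

In (i), $\kappa$ takes the values $1,\dots,K$. In (ii), the pair $(\kappa(\lambda),\kappa(1-\lambda))$ takes the values $(2,2)$, $(k,1)$ and $(1,k)$ for $2\le k\le K$. $\square$

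**Proof of Corollary 4.** By Theorem 3, $\phi$ is undetectable exactly when it never changes whether a pattern has load at most 1.

Patterns with signs $(+,-)$ require that $\lambda_1\le\lambda_0$ if and only if $\phi(\lambda_1)\le\phi(\lambda_0)$. So $\phi$ is increasing. Patterns with signs $(-,-)$ require that $\lambda_1\le1-\lambda_0$ if and only if $\phi(\lambda_1)\le1-\phi(\lambda_0)$. Since $\phi$ is an increasing bijection, this forces $\phi(1-\lambda_0)=1-\phi(\lambda_0)$. Conversely, these two properties preserve the test for every pattern of length at most two. This proves (i).

If $K\ge3$, patterns with signs $(+,-,-)$ also require
$$\lambda_1+\lambda_2\le\lambda_0\iff\phi(\lambda_1)+\phi(\lambda_2)\le\phi(\lambda_0).$$
Suppose $\lambda_1+\lambda_2\le1$. Taking $\lambda_0=\lambda_1+\lambda_2$ gives $\phi(\lambda_1)+\phi(\lambda_2)\le\phi(\lambda_1+\lambda_2)\le1$. Taking $\lambda_0=\phi^{-1}(\phi(\lambda_1)+\phi(\lambda_2))$ gives the reverse inequality. Thus $\phi$ is additive. As $\phi(1)=1$, it fixes every rational in $[0,1]$, and being increasing, it is the identity. $\square$

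**Proof of Proposition 1.** The map $\tilde\Gamma_\lambda$ is a maximum of finitely many linear maps with nonnegative coefficients. By induction, $W_n(\cdot,\lambda)$ is a maximum of finitely many linear functions. It is therefore PLC and subadditive.

The inequalities
$$(K-1)\min u+\max u\le\sum_mu(m)\le\min u+(K-1)\max u$$
give $\Gamma_{(K-1)\lambda}\le\tilde\Gamma_\lambda\le\Gamma_\lambda$. All three maps are monotone, so backward induction gives $V_n(b,(K-1)\lambda)\le W_n(b,\lambda)\le V_n(b,\lambda)$. The same induction applies to $J$, using
$$J_{n+1}\Big(\sum_oD^{a,o}_mb,(K-1)\lambda\Big)\le W_{n+1}\Big(\sum_oD^{a,o}_mb,\lambda\Big)\le\sum_oW_{n+1}(D^{a,o}_mb,\lambda).$$

For the converse, take $K$ initial states and one transition. Model $m$ sends state $m$ to a terminal state with reward 0, and sends all others to a terminal state with reward 1. Then $V_1(\mathbf e_i,\lambda)=1-\lambda$. Any convex function below $V_1(\cdot,\lambda)$ is therefore at most $1-\lambda$ on beliefs over these states.

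At the uniform belief on all $K$ states, $V_1(\cdot,\mu)=1-1/K$. At the uniform belief on $K-1$ of them, it equals $1-\mu/(K-1)$. Both must be at most $1-\lambda$, so $\lambda\le1/K$ and $\mu\ge(K-1)\lambda$. $\square$

## References

Beissner P, Lin Q, Riedel F (2020) Dynamically consistent alpha-maxmin expected utility. *Mathematical Finance* 30(3):1073–1102.

Blackwell D (1956) An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6(1):1–8.

Boloori A, Saghafian S, Chakkera HA, Cook CB (2018) Data-driven management of post-transplant medications: An APOMDP approach. Working paper, version of January 31, 2018.

Cesa-Bianchi N, Lugosi G (2006) *Prediction, Learning, and Games.* Cambridge University Press.

Chandrasekher M, Frick M, Iijima R, Le Yaouanq Y (2022) Dual-self representations of ambiguity preferences. *Econometrica* 90(3):1029–1061.

Christensen TM (2019) Dynamic models with robust decision makers: Identification and estimation. arXiv:1812.11246.

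Frick M, Iijima R, Le Yaouanq Y (2022) Objective rationality foundations for (dynamic) α-MEU. *Journal of Economic Theory* 200:105394.

Fudenberg D, Levine D, Maskin E (1994) The folk theorem with imperfect public information. *Econometrica* 62(5):997–1039.

Hartmann L (2021) α-maxmin expected utility with non-unique prior. Working paper, University of Basel.

Nakao H, Jiang R, Shen S (2021) Distributionally robust partially observable Markov decision process with moment-based ambiguity. *SIAM Journal on Optimization* 31(1):461–488.

Peres Y, Pete G, Somersille S (2010) Biased tug-of-war, the biased infinity Laplacian, and comparison with exponential cones. *Calculus of Variations and Partial Differential Equations* 38:541–564.

Peres Y, Schramm O, Sheffield S, Wilson DB (2007) Random-turn Hex and other selection games. *American Mathematical Monthly* 114(5):373–387.

Post EL (1941) *The Two-Valued Iterative Systems of Mathematical Logic.* Princeton University Press.

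Saghafian S (2018) Ambiguous partially observable Markov decision processes: Structural results and applications. *Journal of Economic Theory* 178:1–35.

Smallwood RD, Sondik EJ (1973) The optimal control of partially observable Markov processes over a finite horizon. *Operations Research* 21(5):1071–1088.
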